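# Gambling at the Fiscal Threshold: A Government Debt Reduction Problem with Controlled Risk Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the debt reduction problem of Ceci and Semerari when the government also chooses the volatility of its debt-to-GDP ratio. The disutility of debt is a power $m>1$, the fiscal cost is linear, the multiplier is below one, and discounting makes the cost of a permanent deficit finite. We allow compound Poisson shocks, of any law with finite $m$-th moment, besides the Brownian ones. At fixed volatility, the relative risk aversion of the value function is smallest at the fiscal threshold, where it equals $me^{-\Pi}-1$ for an explicit fluctuation integral $\Pi$. This is negative for the baseline parameters of Ceci and Semerari, contrary to their convexity claim. If fairly priced Brownian risk can be added without limit, the government gains from it if and only if $\Pi>\log m$. It then gambles on exactly one interval of debt levels, which we find in closed form when there are no jumps. Also without jumps, we solve the problem for any compact menu of positive volatilities with any continuous price schedule: the optimal exposure peaks at the fiscal threshold.

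**Keywords:** stochastic control, government debt, GDP-indexed bonds, Wiener–Hopf factorization.

## 1. Introduction

A government that manages its debt-to-GDP ratio makes two kinds of decision. It sets the primary balance and, through the instruments it issues, the exposure of the ratio to shocks. GDP-indexed bonds lower this exposure [2], while foreign-currency debt can raise it.

The stochastic control literature has mostly addressed the first decision. Debt ceilings are derived in [4, 10], and two-sided interventions in [11]. The currency composition of debt is optimized in [14]. In [3], the fiscal stance is allowed to affect GDP growth. Ceci and Semerari [5] add to that model a linear cost of surpluses, which is a benefit for deficits. For a multiplier below one they obtain a threshold rule: maximal deficit below a level $b$ and maximal surplus above it.

We ask whether the government of [5] wants to be insured. Its cost is convex, its fiscal choices form an interval, and it cannot default. Moreover, [5, Proposition 2.7(iv)] states that its value function $v$ is convex, which would make fair insurance desirable at every debt level. That statement is false, already for the baseline parameters of [5]. We prove that
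$$\min_{x>0}\frac{xv''(x)}{v'(x)}=\frac{bv''(b)}{v'(b)}=me^{-\Pi}-1,$$
where $m$ is the exponent of the disutility and $\Pi$ measures how likely the fiscal stance is to decide whether debt rises or falls. The formula holds under the discounting condition of Section 2, for Brownian noise plus compound Poisson jumps with finite $m$-th moment.

We then solve the control problem that this loss of convexity creates. With unlimited fair bets, gambling pays exactly when $\Pi>\log m$. The gambling region is then a single interval, which separates deficits from surpluses, although jumps may carry the debt across it in both directions. Without jumps, the solution is in closed form. For bounded exposure at an arbitrary continuous price, again without jumps, risk aversion falls strictly up to the fiscal threshold and rises strictly beyond it.

The use of lotteries to convexify a value function goes back to [12]; see [19] for a dynamic discrete choice and [18] for Ramsey taxation. In [6], governments gamble on a recovery by borrowing under default risk. Threshold rules for bounded drift control at fixed volatility are known from [1] and, for Lévy processes, from [13, 17], so we claim no novelty for that structure. Pairing the Wiener–Hopf factors of two regimes is an idea of Kemperman [15]; see [20] for refracted Lévy processes. Studying the equation solved by $x^2v''$ is familiar from work on the propagation of convexity, such as [8, 9]. To our knowledge, the curvature formula and the solutions with controlled exposure are new.

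Section 2 sets up the model and Section 3 solves it. Section 4 evaluates the formulas in scenarios taken from [5], and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2. Model Framework and Problem Formulation

Fix $m>1$, $0<\alpha<1$, real numbers $r,g_0$, and positive constants $C,k,\lambda,\sigma,U_1,U_2$. Let $(\Omega,\mathcal F,\mathbb P,\mathbb F)$ satisfy the usual conditions. It carries an $\mathbb F$-Brownian motion $W$ and a compensated $\mathbb F$-Poisson measure $\tilde N$ with intensity $dt\,\nu(d\xi)$, where $\nu$ is a finite measure on $(0,\infty)$ with $\int\xi^m\nu(d\xi)<\infty$. The debt-to-GDP ratio starts at $x>0$ and follows
$$dX_t=X_{t-}\Big[\big(r-g_0-(1-\alpha)u_t+c(s_t)\big)dt+s_t\,dW_t+\int(\xi-1)\tilde N(dt,d\xi)\Big].\tag{2.1}$$
Here $u$ is the surplus-to-debt ratio and $\alpha$ is the fiscal multiplier. The exposure $s$ is chosen from a menu $S$, and $c(s)$ is the spread paid for it.

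**Remark 2.1.** Indexing a fraction of the debt to GDP reduces the Brownian exposure in the same proportion. We call prices *fair* if $c=0$, so that the exposure does not affect the expected growth rate of $X$. The model of [5] is the case $S=\{\sigma\}$, $c=0$, $\nu=0$.

**Definition 2.2 (Admissible policies).** A policy $(u,s)$ is admissible if it is predictable, takes values in $[-U_1,U_2]\times S$, and $s$ is bounded.

The government minimizes
$$J(x,u,s)=\mathbb E\int_0^\infty e^{-\lambda t}(CX_t^m+ku_t)\,dt\in(-\infty,+\infty].$$
We consider three menus.

- **Fixed volatility:** $S=\{\sigma\}$ and $c=0$, with value function $v$.
- **Fair bets:** $S=[\sigma,\infty)$ and $c=0$, with value function $V$. Here $\sigma$ is the volatility left after all available insurance.
- **Priced exposure:** $S\subset(0,\infty)$ compact, $c$ continuous and $\nu=0$, with value function $v_S$.

The indices 1 and 2 refer to maximal deficit and maximal surplus. Put
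$$\mu_1=r-g_0+(1-\alpha)U_1,\qquad \mu_2=r-g_0-(1-\alpha)U_2,\qquad \Delta=\mu_1-\mu_2,$$
$$k_1=-kU_1,\qquad k_2=kU_2,\qquad \kappa=\frac{k}{1-\alpha},$$
so that $k_2-k_1=\kappa\Delta$. At volatility $\sigma$ and zero spread, the two generators are
$$\mathcal L_if=\mu_ixf'+\tfrac12\sigma^2x^2f''+\int\big[f(x\xi)-f(x)-(\xi-1)xf'(x)\big]\nu(d\xi).$$
Define $\psi_i$ by $\mathcal L_ix^z=\psi_i(z)x^z$. For a priced menu, set
$$G(\varrho)=\min_{s\in S}\big[\tfrac12s^2\varrho+c(s)\big].$$

**Assumption 2.3.** For the first two menus, $\lambda>\psi_1(m)$. For the third, $\lambda>m\big(\mu_1+G(m-1)\big)$.

This assumption holds throughout. It says that a permanent maximal deficit can be run at finite cost, and in the setting of [5] it follows from the discounting condition imposed there. For the first two menus we write
$$\zeta_i=\frac1{\lambda-\psi_i(m)},\qquad 0<\zeta_2<\zeta_1.$$

Let $Y^1$ be a Lévy process with $\mathbb Ee^{zY^1_t}=e^{t\psi_1(z)}$, and let $Y^2_t=Y^1_t-\Delta t$. These are the changes in log-debt under the two extreme policies. With $T$ an independent exponential time of rate $\lambda$, define
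$$\Pi=\int_0^\infty\frac{e^{-\lambda t}}t\,\mathbb P\big(Y^2_t<0<Y^1_t\big)\,dt,\qquad \Theta=\mathbb E\big[e^{m\sup_{t\le T}Y^2_t}\big]\,\mathbb E\big[e^{m\inf_{t\le T}Y^1_t}\big].$$
Conditioning on the jumps gives, for every $y$,
$$0<\mathbb P(Y^2_t<y<Y^1_t)\le\mathbb P\big(|\sigma W_t|<\Delta t/2\big)\le\frac{\Delta\sqrt t}{\sigma\sqrt{2\pi}}.\tag{2.2}$$
Hence $0<\Pi<\infty$.

When $\nu=0$ we denote, as in [5], the roots of $\psi_1=\lambda$ by $\gamma_1<0<\gamma_2$, and those of $\psi_2=\lambda$ by $\bar\gamma_1<0<\bar\gamma_2$. Both positive roots exceed $m$.

## 3. The Hamilton–Jacobi–Bellman equation

Let $\mathcal L^{u,s}$ be the generator of (2.1) for constant controls, and put
$$\mathcal H^{u,s}w=\mathcal L^{u,s}w-\lambda w+Cx^m+ku.$$
The HJB equation is $\inf_{u,s}\mathcal H^{u,s}w=0$. For fair bets, where $s$ is unbounded, it is read as $\min\{\inf_u\mathcal H^{u,\sigma}w,\,w''\}=0$. Since $\mathcal H^{u,s}$ is affine in $u$, only the two extreme fiscal policies need to be checked. We abbreviate $\mathcal H_iw=(\mathcal L_i-\lambda)w+Cx^m+k_i$, and $K$ denotes a generic constant.

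**Theorem 3.1 (Verification).** *Let $w\in C^2((0,\infty))$ be bounded below, with $w\le K(1+x^m)$ and $\mathcal H^{u,s}w\ge0$ for all $(u,s)\in[-U_1,U_2]\times S$. Then every admissible policy satisfies*
$$J(x,u,s)=w(x)+\mathbb E\int_0^\infty e^{-\lambda t}\,\mathcal H^{u_t,s_t}w(X_t)\,dt.\tag{3.1}$$

*Proof.* Since $s$ is bounded, Itô's formula and Doob's inequality give $\mathbb E\sup_{t\le\tau}X_t^m<\infty$ for every finite $\tau$. By Itô's formula and localization,
$$e^{-\lambda\tau}\mathbb Ew(X_\tau)+\mathbb E\int_0^\tau e^{-\lambda t}(CX_t^m+ku_t)dt=w(x)+\mathbb E\int_0^\tau e^{-\lambda t}\mathcal H^{u_t,s_t}w(X_t)dt.$$
If $J<\infty$, the first term tends to zero along a sequence $\tau\to\infty$. If $J=\infty$, both sides diverge, because $w$ is bounded below. ∎

All the feedback rules below define admissible policies. Indeed, a scalar SDE with bounded Borel coefficients has a unique strong solution if its diffusion coefficient has bounded variation and is bounded away from zero [16]. We apply this to $\log X$ between jumps.

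For the first two menus, we construct $x^2w''$ first and then integrate twice. The interval $[1,a]$ in the next lemma will become the gambling region after rescaling.

**Lemma 3.2.** *For $a\ge1$ and $d,f\in\mathbb R$, there is a unique continuous function $q=q_{a,d,f}$ on $(0,\infty)$, of class $C^2$ on $(0,1]$ and on $[a,\infty)$, with $q/x^m$ bounded, such that*
$$\begin{cases}(\mathcal L_1-\lambda)q+fx^m=0&\text{on }(0,1),\\ q=d\cdot x^m&\text{on }[1,a],\\ (\mathcal L_2-\lambda)q+fx^m=0&\text{on }(a,\infty).\end{cases}$$
*It is linear in $(d,f)$ and has the following properties.*

1. *If $d,f\ge0$ are not both zero, then $0\le q\le\max(d,f\zeta_1)x^m$, and $q>0$ outside $[1,a]$.*
2. *The numbers $q'(1-)$ and $q'(a+)$, and the function $q/x^m$ in the supremum norm, are continuous in $a$.*
3. *The function $h:=q_{1,1,0}$ satisfies $0<h\le\min(1,x^m)$.*
4. *If $q/x^m$ has limits at $0$ and $\infty$, they are $f\zeta_1$ and $f\zeta_2$.*

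The proof is in Appendix A.

Take $q=q_{a,d,1}$, where either $a=1$ or $d=0$, and define
$$w(x)=\int_0^x(x-\theta)\frac{q(\theta)}{\theta^2}\,d\theta,\qquad \Phi_i=(\mathcal L_i-\lambda)w+\frac{x^m}{m(m-1)}.$$
Then $x^2w''=q$ and $\Phi_1-\Phi_2=\Delta xw'$. Define also the signed measure on $[1,a]$
$$\omega=\frac{\sigma^2}2\sum_{\theta\in\{1,a\}}\big[q'(\theta+)-q'(\theta-)\big]\delta_\theta+\mathbf 1_{(1,a)}(\theta)\Big[\theta^{m-2}+\theta^{-2}\!\int q(\theta\xi)\nu(d\xi)\Big]d\theta.$$

**Lemma 3.3.** *On $(0,a]$ we have $\Phi_1(x)=\int(x-\theta)^+\omega(d\theta)$. On $[a,\infty)$ we have $\Phi_2(x)=Dx-B$ for some constant $B$, where*
$$D=D(a,d)=\omega([1,a])-\Delta\big(w'(1)+d\big).\tag{3.2}$$

*Proof.* The operator $x^2\partial_x^2$ commutes with $\mathcal L_i$. Thus $x^2\Phi_i''=(\mathcal L_i-\lambda)q+x^m$ in distributions. It follows that $\Phi_1$ is affine on $(0,1)$. It is also $O(x^m)$, so it vanishes there. The restriction of $\Phi_1''$ to $[1,a]$ is $\omega$, which gives the first formula. Likewise $\Phi_2$ is affine on $(a,\infty)$, with slope $\Phi_1'(a+)-\Delta(xw')'(a)$. This is (3.2). ∎

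Whenever $D=0$ and $B>0$, we return to the original units by setting
$$x_1=\Big[\frac{\kappa\Delta}{m(m-1)CB}\Big]^{1/m},\qquad \hat w(x)=\frac{\kappa\Delta}B\,w(x/x_1)+\frac{k_1}\lambda.\tag{3.3}$$
Substitution gives
$$\mathcal H_1\hat w(x)=\frac{\kappa\Delta}B\,\Phi_1(x/x_1),\qquad \mathcal H_2\hat w(x)=\frac{\kappa\Delta}B\,\big[\Phi_2(x/x_1)+B\big].\tag{3.4}$$

The next lemma, also proved in Appendix A, brings in $\Pi$ and $\Theta$.

**Lemma 3.4.** *We have*
$$\int_0^1\frac{h(x)}{x^{m+1}}dx=\frac{\lambda\zeta_1/\Theta-1}{m(1-e^{-\Pi})},\qquad \int_1^\infty\frac{h(x)}{x^{m+1}}dx=\frac{1-\lambda\zeta_2/\Theta}{m(1-e^{-\Pi})}.$$
*If $\nu=0$, then $e^{-\Pi}=\gamma_2/\bar\gamma_2$ and $\Theta^{-1}=(1-m/\bar\gamma_2)(1-m/\gamma_1)$.*

**Proposition 3.5 (Fixed volatility).** *The value function $v$ is $C^2$, with $v'>0$. It is optimal to choose $-U_1$ for $x\le b$ and $U_2$ for $x>b$, where*
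$$b^m=\frac{\kappa\lambda}{mC\Theta}.$$
*For every $x\ne b$,*
$$me^{-\Pi}-1=\frac{bv''(b)}{v'(b)}<\frac{xv''(x)}{v'(x)}<m-1.\tag{3.5}$$
*In particular, $v$ is convex if and only if $\Pi\le\log m$.*

*Proof.* The map $d\mapsto D(1,d)$ is affine, with slope
$$\tfrac12\sigma^2\big[h'(1+)-h'(1-)\big]-\Delta\int_0^1\theta^{-2}h(\theta)\,d\theta-\Delta.$$
Since $h\le x^m$ with equality at $1$, we have $h'(1+)\le m\le h'(1-)$. The slope is therefore negative, and the map has a unique root $d_*$.

Take $a=1$, $d=d_*$ and $\pi=xw'$. Applying $x\partial_x$ to the identities $\Phi_1=0$ on $(0,1)$ and $\Phi_2=-B$ on $(1,\infty)$ shows that $\pi=q_{1,\pi(1),1/(m-1)}$. By linearity, for each real $\varrho$,
$$q-\varrho\pi=q_{1,\;d_*-\varrho\pi(1),\;1-\varrho/(m-1)}.\tag{3.6}$$
Put $n=(m-1)\pi(1)-d_*$. Since $x\pi'=\pi+q$, the case $\varrho=m-1$ reads
$$m\pi-x\pi'=nh,\qquad\text{that is,}\qquad(\pi/x^m)'=-nh/x^{m+1}.$$
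We integrate on each side of $1$, using Lemma 3.2(4) and Lemma 3.4:
$$\frac{\zeta_1}{m-1}-\pi(1)=n\,\frac{\lambda\zeta_1/\Theta-1}{m(1-e^{-\Pi})},\qquad \pi(1)-\frac{\zeta_2}{m-1}=n\,\frac{1-\lambda\zeta_2/\Theta}{m(1-e^{-\Pi})}.$$
As $\zeta_1\ne\zeta_2$, these equations yield
$$\pi(1)=\frac\Theta{\lambda(m-1)},\qquad n=m(1-e^{-\Pi})\pi(1),\qquad d_*=(me^{-\Pi}-1)\pi(1).\tag{3.7}$$

Lemma 3.2(1) now gives $\pi>0$. Applied to (3.6) with $\varrho=me^{-\Pi}-1$, it gives $q/\pi>me^{-\Pi}-1$ away from $1$. Since $nh>0$, we also have $q/\pi<m-1$.

In particular $x\pi'=\pi+q>0$, so $\pi$ is increasing. We have $B=\Delta\pi(1)>0$ and
$$\Phi_1-(\Phi_2+B)=\Delta\big(\pi-\pi(1)\big).$$
Thus both expressions in (3.4) are nonnegative. The first vanishes for $x\le x_1$ and the second for $x\ge x_1$. Theorem 3.1 gives $v=\hat w$, with threshold $b=x_1$. The formula for $b$ follows from (3.3) and (3.7). ∎

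**Remark 3.6.** The baseline of [5] has $m=2$, $\lambda=8$, $\sigma=0.25$, $\mu_1=0.58$ and $\mu_2=-0.42$. Then $\psi_1(10)=8.6125>8$ and $\psi_2(20)=3.475<8$. Hence $2\gamma_2<20<\bar\gamma_2$, and $v''(b)<0$.

This contradicts [5, Proposition 2.7(iv)], whose proof bounds the infimum of a sum from above by the sum of the infima. Adding $kU_1$ to the running cost gives a counterexample to Proposition 4.4 in the arXiv version of [3] as well. The threshold rule of [5] remains valid, because it only needs $xv'$ to be increasing.

Note also that the term $\mu_i(m-1)$ in [5, (3.13)] should read $\mu_im$. We use the corrected $\zeta_i$.

Our main result describes what the government does when it can add risk.

**Theorem 3.7 (Fair bets).** *Let $S=[\sigma,\infty)$ and $c=0$.*

*(i) If $\Pi\le\log m$, then $V=v$, and the policy of Proposition 3.5 with $s\equiv\sigma$ is optimal.*

*(ii) If $\Pi>\log m$, then $V<v$ everywhere. The equation $D(a,0)=0$ has exactly one root $a>1$, and $V$ is the corresponding function $\hat w$ in (3.3). With $x_2=ax_1$, the function $V$ is $C^2$, is affine on $[x_1,x_2]$, has $V''>0$ elsewhere, and satisfies*
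$$\mathcal H_1V=0\ \text{ on }(0,x_1],\qquad \mathcal H_2V=0\ \text{ on }[x_2,\infty).$$
*For $\ell>\sigma$, the feedback policy*
$$(u^\ell,s^\ell)(x)=\begin{cases}(-U_1,\sigma),&x\le x_1,\\(0,\ell),&x_1<x<x_2,\\(U_2,\sigma),&x\ge x_2\end{cases}$$
*satisfies $0\le J(x,u^\ell,s^\ell)-V(x)\le K/(\ell^2-\sigma^2)$, with $K$ independent of $x$ and $\ell$.*

*Proof.* For any $C^2$ function $w$ of at most $m$-th power growth,
$$\mathcal H^{u,s}w=\mathcal H^{u,\sigma}w+\tfrac12(s^2-\sigma^2)x^2w''.\tag{3.8}$$
In case (i), $v$ is convex, so Theorem 3.1 applies to it for the larger menu. Assume from now on that $\Pi>\log m$.

*Step 1: existence of a root.* By (3.7), $d_*<0$, and so $D(1,0)<0$. For $d=0$ we have $q\ge0$, with equality on $[1,a]$. Hence $\omega$ is a positive measure, and it dominates $\theta^{m-2}d\theta$ on $(1,a)$. Since $w'(1)\le\zeta_1/(m-1)$,
$$D(a,0)\ge\frac{a^{m-1}-1-\Delta\zeta_1}{m-1}\longrightarrow\infty\qquad(a\to\infty).$$
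By Lemma 3.2(2), $D(\cdot,0)$ is continuous on $[1,\infty)$. It therefore has a root $a>1$. Fix any such root.

*Step 2: the lower bound.* The function $w$ is convex and nonnegative, and $\Delta w'=\omega([1,a])$ on $[1,a]$. The identity $\Phi_2(a)=-B$ then gives $B=\int\theta\,\omega(d\theta)>0$. Consequently, on $[1,a]$,
$$\Phi_1(x)=\int(x-\theta)^+\omega(d\theta),\qquad \Phi_2(x)+B=\int(\theta-x)^+\omega(d\theta).$$
Both are strictly positive on $(1,a)$. Outside this interval we use that $xw'$ is increasing. For $x\le1$,
$$\Phi_1=0,\qquad\Phi_2+B=B-\Delta xw'\ge\int(\theta-1)\,\omega(d\theta)\ge0.$$
For $x\ge a$,
$$\Phi_2+B=0,\qquad\Phi_1=\Delta xw'-B\ge\int(a-\theta)\,\omega(d\theta)\ge0.$$
By (3.4), (3.8) and Theorem 3.1, $\hat w\le V$.

*Step 3: the upper bound.* Under $(u^\ell,s^\ell)$, the integrand $\mathcal H^{u,s}\hat w$ in (3.1) vanishes outside $(x_1,x_2)$. Inside, it is bounded independently of $\ell$, because $\hat w''=0$. Thus
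$$J-\hat w\le KO_\ell,\qquad O_\ell=\mathbb E\int_0^\infty e^{-\lambda t}\mathbf 1_{(x_1,x_2)}(X_t)\,dt.$$
Choose $\chi\in C_c^2((0,\infty))$ with $x^2\chi''\ge2$ on $[x_1,x_2]$. Dynkin's formula gives
$$-\chi(x)=\mathbb E\int_0^\infty e^{-\lambda t}\big(\mathcal L^{u_t^\ell,s_t^\ell}-\lambda\big)\chi(X_t)\,dt\ge(\ell^2-\sigma^2)O_\ell-K.$$
This proves the error bound, and hence $V=\hat w$.

*Step 4: uniqueness and strict gain.* By Lemma 3.2(1), the zero set of $V''$ is exactly $[x_1,ax_1]$. So $V$ determines $a$, and the root is unique.

Finally, apply (3.1) to $V$ and the optimal policy of Proposition 3.5. Until its first jump, the controlled process is a regular diffusion independent of the jump time. It therefore spends positive expected time in $(x_1,x_2)$, where the integrand is positive. Hence $v>V$. ∎

By (3.1) and (3.8), time spent in $(x_1,x_2)$ is costly, and so is extra variance outside $[x_1,x_2]$. The government bets in order to leave the interval as fast as possible, through either end.

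**Proposition 3.8 (Closed form).** *Let $\nu=0$. Gambling pays if and only if $m\gamma_2<\bar\gamma_2$. In that case,*
$$a^{m-1}=\frac{(\bar\gamma_2-m)(1-\bar\gamma_1)}{(\gamma_2-1)(m-\gamma_1)},\qquad x_1^m=\frac{k(U_1+U_2)}{(m-1)C}\Big[\frac{\bar\gamma_2\,a^m}{\bar\gamma_2-m}-\frac{\gamma_1}{\gamma_1-m}\Big]^{-1}.\tag{3.9}$$
*With $\eta_1=\gamma_2$ and $\eta_2=\bar\gamma_1$,*
$$V(x)=C\zeta_i\Big[x^m-\frac{m(m-1)}{\eta_i(\eta_i-1)}\,x_i^m\Big(\frac x{x_i}\Big)^{\eta_i}\Big]+\frac{k_i}\lambda,\tag{3.10}$$
*where $i=1$ for $x\le x_1$ and $i=2$ for $x\ge x_2$.*

*If $\mu_1>\max(0,m\mu_2)$, the condition $m\gamma_2<\bar\gamma_2$ is equivalent to*
$$\sigma^2<\sigma_*^2:=\frac{2(\lambda-\mu_1\gamma_*)}{\gamma_*(\gamma_*-1)},$$
*where $\gamma_*$ is the unique root in $(1,\lambda/\mu_1)$ of*
$$Q(\gamma)=m(m\gamma-1)(\lambda-\mu_1\gamma)-(\gamma-1)(\lambda-m\mu_2\gamma).$$

*Proof.* The criterion follows from Theorem 3.7 and Lemma 3.4. Outside $[x_1,x_2]$, $V$ solves an Euler equation. Its growth excludes $x^{\gamma_1}$ on the left and $x^{\bar\gamma_2}$ on the right, and $V''(x_i)=0$ then gives (3.10). The tangent at $x_i$ has slope and intercept
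$$mC\zeta_i\frac{\eta_i-m}{\eta_i-1}x_i^{m-1},\qquad\frac{k_i}\lambda-(m-1)C\zeta_i\Big(1-\frac m{\eta_i}\Big)x_i^m.$$
The two tangents coincide. This gives (3.9) once $1/\zeta_i=\lambda-\psi_i(m)$ is factored over the roots of $\psi_i=\lambda$.

For the last claim, $Q(1)>0>Q(\lambda/\mu_1)$ and $Q$ has degree at most two, so $\gamma_*$ is well defined. Moreover,
$$\sigma^2=\frac{2(\lambda-\mu_1\gamma_2)}{\gamma_2(\gamma_2-1)}$$
is strictly decreasing in $\gamma_2\in(1,\lambda/\mu_1)$. Substituting it gives $(\gamma_2-1)(\psi_2(m\gamma_2)-\lambda)=Q(\gamma_2)$. Hence $m\gamma_2<\bar\gamma_2$ exactly when $\gamma_2>\gamma_*$. ∎

**Remark 3.9.** If $\nu=0$ and $\mu_2<0<\mu_1$, the gambling interval persists as insurance becomes complete. As $\sigma\downarrow0$, (3.9) gives
$$a^{m-1}\to\frac{\lambda-\mu_2}{\lambda-\mu_1},\qquad x_2^m-x_1^m\to\frac{k(U_1+U_2)}{(m-1)C}.$$
In the other direction, (2.2) bounds $\Pi$ by its value for Brownian log-debt with drifts $\pm\Delta/2$. By Lemma 3.4 this means $2\sinh(\Pi/2)\le\Delta/(\sigma\sqrt{2\lambda})$. So, whatever the jump law, gambling does not pay if
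$$\sigma\ge\frac{\Delta\sqrt m}{(m-1)\sqrt{2\lambda}}.$$

We turn to priced menus, with $\nu=0$. The function $G$ is increasing and bi-Lipschitz, with slopes at least $\underline s^2/2$, where $\underline s=\min S$. Put
$$F_i(\varrho)=\lambda-(1+\varrho)\big(\mu_i+G(\varrho)\big),\qquad z_i=F_i(m-1).$$
By Assumption 2.3, $0<z_1<z_2$. The function
$$\mathcal E(\varrho)=\int_{G(\varrho)}^{G(m-1)}\big(m-1-G^{-1}(g)\big)\,dg,\qquad-1\le\varrho\le m-1,$$
is strictly decreasing. Let $R$ be its inverse, extended to $\mathbb R$ by the constant values $m-1$ and $-1$. By Peano's theorem, each of the equations
$$e_i'(z)=1-\frac{F_i(R(e_i(z)))}z,\qquad e_i(z_i)=0,\tag{3.11}$$
has a solution on $[z_1,z_2]$. Fix one solution of each.

**Lemma 3.10.** *We have $e_1'>0$ on $(z_1,z_2]$ and $e_2'<0$ on $[z_1,z_2)$. Moreover, $m-1-R(e_i(z))\le K|z-z_i|$.*

The proof is in Appendix A. The two curves therefore cross at exactly one point $z_*\in(z_1,z_2)$.

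**Theorem 3.11 (Priced exposure).** *Let $\nu=0$, let $S\subset(0,\infty)$ be compact, and let $c$ be continuous. Then $v_S$ is $C^2$, with $v_S'>0$. Put*
$$b_S=\Big(\frac{\kappa z_*}{mC}\Big)^{1/m},\qquad\rho(x)=\frac{xv_S''(x)}{v_S'(x)}.$$

*(i) The function $\rho$ tends to $m-1$ at $0$ and at $\infty$. It is strictly decreasing on $(0,b_S]$ and strictly increasing on $[b_S,\infty)$, and $\rho(b_S)=R(e_1(z_*))>-1$.*

*(ii) An optimal policy chooses $-U_1$ for $x\le b_S$, $U_2$ for $x>b_S$, and the smallest exposure $s^*(x)$ minimizing $\frac12s^2\rho(x)+c(s)$ over $S$. This exposure is nondecreasing on $(0,b_S]$ and nonincreasing on $[b_S,\infty)$.*

*Proof.* Let $\hat\rho=R(\min(e_1,e_2))$. Lemma 3.10 and (3.11) give
$$F_1(\hat\rho(z_*))<z_*<F_2(\hat\rho(z_*)).$$
Since $F_1(-1)=F_2(-1)$, it follows that $\hat\rho(z_*)>-1$. Thus $\hat\rho$ decreases strictly from $m-1$ on $[z_1,z_*]$, and increases strictly back to $m-1$ on $[z_*,z_2]$.

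Define $z(x)$ by
$$\log\frac x{b_S}=\int_{z_*}^{z(x)}\frac{d\theta}{\theta\,(m-1-\hat\rho(\theta))}.$$
By Lemma 3.10, the integral diverges at $z_1$ and $z_2$. So $z(\cdot)$ is an increasing $C^1$ bijection from $(0,\infty)$ onto $(z_1,z_2)$. Set
$$\rho=\hat\rho\circ z,\qquad\pi(x)=\frac{mCx^m}{z(x)},\qquad w(x)=\frac{k_1}\lambda+\int_0^x\frac{\pi(\theta)}\theta\,d\theta.$$
Then $\pi(b_S)=\kappa$, $x\pi'=(1+\rho)\pi>0$ and $xw''/w'=\rho$. Minimizing $\mathcal H^{u,s}w$ over $s$ at the two extreme fiscal policies gives
$$\Psi_i=\pi\big(\mu_i+G(\rho)\big)-\lambda w+Cx^m+k_i,\qquad\Psi_1-\Psi_2=\Delta(\pi-\kappa).$$

Take $i=1$ on $(0,b_S)$ and $i=2$ on $(b_S,\infty)$. There $\mathcal E(\rho)=e_i(z)$, so $G(\rho)$ is $C^1$ and
$$x\frac d{dx}G(\rho)=-\frac{e_i'(z)\,xz'}{m-1-\rho}=F_i(\rho)-z.$$
It follows that
$$x\Psi_i'=\pi\big[(1+\rho)(\mu_i+G(\rho))+F_i(\rho)-z-\lambda+z\big]=0.$$
Since $\Psi_1(0+)=0$ and $\Psi_2(b_S)=\Psi_1(b_S)$, each $\Psi_i$ vanishes on its own side of $b_S$. It is nonnegative on the other side, because $\pi$ is increasing.

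The smallest minimizer of $\frac12s^2\varrho+c(s)$ is nonincreasing in $\varrho$. Hence $s^*$ has the stated shape, and in particular bounded variation. Theorem 3.1 gives $w=v_S$ and the optimality of the policy. ∎

**Corollary 3.12.** *Let $\nu=0$, $c=0$ and $S=[\sigma,\bar s]$ with $\bar s>\sigma$. If $m\gamma_2\ge\bar\gamma_2$, the minimal exposure is optimal everywhere. Otherwise there are levels $\underline x<b_S<\bar x$ such that $s^*=\bar s$ on $(\underline x,\bar x)$ and $s^*=\sigma$ elsewhere.*

*Proof.* The first case follows from Theorem 3.7(i). In the second, $\rho(b_S)\ge0$ would give $s^*\equiv\sigma$ and make $v=v_S$ convex, contradicting Proposition 3.5. So $\rho(b_S)<0$, and Theorem 3.11 gives the interval. ∎

## 4. Numerics

We evaluate Propositions 3.5 and 3.8 in four scenarios from [5]. In all of them $\nu=0$, $U_1=U_2=1$, $\alpha=0.5$, $m=2$, $C=1$ and $\lambda=8$.

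| Scenario | $r-g_0$ | $\sigma$ | $k$ | $\sigma_*$ | $b$ | $bv''(b)/v'(b)$ | Gambling interval |
|---|---|---|---|---|---|---|---|
| Baseline | 0.08 | 0.25 | 0.10 | 0.354 | 0.889 | −0.235 | (0.865, 0.908) |
| Strong economy | 0.01 | 0.20 | 0.05 | 0.353 | 0.632 | −0.386 | (0.609, 0.653) |
| Benign, high $k$ | 0 | 0.12 | 1 | 0.353 | 2.828 | −0.676 | (2.684, 2.969) |
| Weak economy | 0.285 | 0.60 | 0.30 | 0.350 | 1.486 | 0.323 | none |

The thresholds differ from those reported in [5] because of the correction to $\zeta_i$ in Remark 3.6.

1. The strong economy gambles and the weak one does not. Their critical volatilities are almost equal, so the difference comes from the risk that each already bears.

2. The political cost $k$ does not enter $\Pi$, and so does not decide whether the government gambles. It only moves the interval, whose endpoints are proportional to $k^{1/m}$.

3. The incentive can be read from the drift of $\log X$, which contains $-(1-\alpha)u-s^2/2$. Extra variance lowers this drift just as a surplus does, but has no political cost. Far from the threshold, the convex cost of debt outweighs this saving.

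## 5. Conclusions

In the model of [5], the government is least averse to risk at its fiscal threshold, and it may prefer risk there. For Brownian shocks combined with compound Poisson jumps, the sign of $\Pi-\log m$ decides whether it does. When it does, unlimited fair bets replace the threshold by a single gambling interval.

Without jumps, a price for insurance changes the amount of risk taken, but the exposure still peaks at the fiscal threshold. We have not treated priced menus with jumps, or jumps of infinite activity.

## Appendix A. Proofs of Lemmas 3.2, 3.4 and 3.10

*Proof of Lemma 3.2.* Put $y=\log x$, $\tilde q=q/x^m$ and $\bar\nu=\int\xi^m\nu(d\xi)$. For suitable constants $\beta_i$, the equations become
$$\tfrac12\sigma^2\tilde q''+\beta_i\tilde q'-(\bar\nu+1/\zeta_i)\tilde q=-f-\int\tilde q(y+\log\xi)\,\xi^m\nu(d\xi).\tag{A.1}$$
For $\varphi\in C_b(\mathbb R)$, let $\mathcal T\varphi$ equal $d$ on $[0,\log a]$. On each remaining half-line, let it be the bounded solution of (A.1) with boundary value $d$ and with $\varphi$ in place of $\tilde q$ on the right.

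This solution is the sum of $d$ times a decaying exponential and an integral against a positive exponential Green kernel. The kernel has mass at most $1/(\bar\nu+1/\zeta_i)$. So $\mathcal T$ is a contraction with constant $\bar\nu/(\bar\nu+1/\zeta_1)$, which gives existence, uniqueness, regularity and linearity.

If $d,f\ge0$, comparison shows that $\mathcal T$ preserves the bounds $0\le\varphi\le\max(d,f\zeta_1)$. The Green formula gives strict positivity. This proves (1).

The fixed point is Lipschitz. For uniformly continuous $\varphi$, the Green formula shows that $\mathcal T\varphi$ is continuous in $a$ in the supremum norm. The contraction constant does not depend on $a$, so the fixed point is continuous in $a$ too. Differentiating the Green formula at the endpoints completes (2).

For (3), both $1$ and $e^{-my}$ are supersolutions of (A.1) with $f=0$, the latter because $(\mathcal L_i-\lambda)1<0$. Thus, for $a=d=1$, $\mathcal T$ preserves the bounds $0\le\varphi\le\min(1,e^{-my})$.

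For (4), the translates of $\tilde q$ converge boundedly to a constant. This constant solves (A.1) in distributions, so it equals $f\zeta_i$. ∎

*Proof of Lemma 3.4.* Let
$$\phi_i^+(z)=\mathbb Ee^{z\sup_{t\le T}Y^i_t},\qquad\phi_i^-(z)=\mathbb Ee^{z\inf_{t\le T}Y^i_t}.$$
We use the Wiener–Hopf factorization [7, Theorem 6.15] in the form
$$\phi_i^+\phi_i^-=\frac\lambda{\lambda-\psi_i},\qquad\phi_i^-(z)=\exp\int_0^\infty\frac{e^{-\lambda t}}t\,\mathbb E\big[e^{z\min(Y^i_t,0)}-1\big]dt.\tag{A.2}$$
The same formula with $\max$ gives $\phi_i^+$. Moreover, $1/\phi_i^-(z)$ and $1/\phi_i^+(-z)$ are Laplace exponents of killed subordinators, and so are $O(1+|z|)$ on $\operatorname{Re}z\ge0$. Since $\psi_i(m)<\lambda$, the formula for $\phi_i^+$ extends to $\operatorname{Re}z\le m$, and the factorization holds for $0\le\operatorname{Re}z\le m$.

For real $z\to+\infty$, (2.2) and dominated convergence give
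$$\log\frac{\phi_1^-(z)}{\phi_2^-(z)}=\int_0^\infty\frac{e^{-\lambda t}}t\int_{-\infty}^0ze^{zy}\,\mathbb P(Y^2_t<y<Y^1_t)\,dy\,dt\longrightarrow\Pi.\tag{A.3}$$

Regard $h$ as a function of $y=\log x$. Put $h_\pm=h\mathbf 1_{\{\pm y>0\}}$ and $\hat h_\pm(z)=\int e^{-zy}h_\pm(y)\,dy$. By Lemma 3.2(3), $\hat h_+$ is analytic for $\operatorname{Re}z>0$ and $\hat h_-$ for $\operatorname{Re}z<m$. The distribution
$$(\mathcal L_1-\lambda)h_-+(\mathcal L_2-\lambda)h_+=(\mathcal L_1-\lambda)h-\Delta\,\partial_yh_+$$
vanishes away from $0$. It is a measure, because $h$ is continuous and piecewise $C^2$. So it equals $A\Delta\delta_0$ for some constant $A$.

Take transforms in the strip $0<\operatorname{Re}z<m$. Using $\psi_1-\psi_2=\Delta z$, we obtain
$$(\lambda-\psi_2)(A+z\hat h_+)=(\lambda-\psi_1)(A-z\hat h_-).$$
By (A.2), this is
$$\frac{\phi_1^-}{\phi_2^-}\,(A+z\hat h_+)=\frac{\phi_2^+}{\phi_1^+}\,(A-z\hat h_-).\tag{A.4}$$

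The two sides of (A.4) define one entire function. The left side grows at most polynomially on $\operatorname{Re}z\ge m/2$. So does the right side on $\operatorname{Re}z\le m/2$; within the strip we use $1/\phi_1^+=\phi_1^-(\lambda-\psi_1)/\lambda$. The entire function is therefore a polynomial.

Along the positive real axis it tends to $e^\Pi(A+1)$, by (A.3) and because $h=1$ at $y=0$. It is thus constant, and its value at $z=0$ is $A$. Hence $A=-1/(1-e^{-\Pi})$.

Now let $z\uparrow m$ in (A.4). Since
$$\frac{\phi_2^-(m)}{\phi_1^-(m)}=\frac{\lambda\zeta_2}\Theta,\qquad\frac{\phi_1^+(m)}{\phi_2^+(m)}=\frac{\lambda\zeta_1}\Theta,$$
monotone convergence gives the two integrals.

If $\nu=0$, each factor equals $(1-z/\gamma)^{-1}$ for the corresponding root $\gamma$, which gives $\Theta$. From (A.3) and $\gamma_1\gamma_2=\bar\gamma_1\bar\gamma_2$ we get $e^\Pi=\gamma_1/\bar\gamma_1=\bar\gamma_2/\gamma_2$. This last identity needs only $\lambda>0$. ∎

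*Proof of Lemma 3.10.* We treat $e_1$. The proof for $e_2$ is the same, moving leftwards from $z_2$. Put
$$p(z)=ze_1'(z)=z-F_1(R(e_1(z))).$$
At a point $z>z_1$ with $e_1(z)\le0$, we have $p(z)=z-z_1>0$. So $e_1$ cannot attain a nonpositive minimum over $[z_1,z']$ at such a point. Hence $e_1>0$ on $(z_1,z_2]$.

Given $z'>z_1$, let $z\le z'$ be the first point where $e_1$ reaches the value $e_1(z')$. Then $p(z)\ge0$, and so $p(z')=p(z)+z'-z\ge0$.

Suppose that $p(z')=0$. Then $e_1'(z')=0$. As $F_1\circ R$ is locally Lipschitz on $(0,\infty)$, the left derivative of $p$ at $z'$ equals $1$. This makes $p$ negative just to the left of $z'$, a contradiction. Thus $e_1'>0$.

Finally, $\delta(z)=m-1-R(e_1(z))$ is nondecreasing, and $e_1'\le K(z-z_1+\delta)$. The lower bound on the slopes of $G$ gives
$$\tfrac14\underline s^2\delta(z)^2\le e_1(z)\le K(z-z_1)\big(z-z_1+\delta(z)\big).$$
It follows that $\delta(z)\le K(z-z_1)$, with a larger constant. ∎
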